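\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\LL{\mathrm{LL}}
\def\MI{\mathrm{MI}}
\def\BIC{\mathrm{BIC}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\title{Pruning BIC Parent Sets within a Constant Number\\ of Levels of the Best Local Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a new rule for pruning candidate parent sets when Bayesian networks are learned with the BIC score. It subsumes the bound of Scanagatta et al.\ and the later entropy-based rule of de Campos et al. There are data sets with $n$ variables and $N$ instances on which it examines $O(n^2)$ parent sets per variable, while the earlier rules leave $n^{(1-o(1))\log_2N}$. We also prove a converse. No safe rule that reads only the data of the child and of its current parents can stop the search more than one level earlier when the variables are binary, or more than an absolute constant number of levels earlier in general.
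\end{abstract}

\section{Introduction}

We study score-based structural learning of Bayesian networks under the BIC score, and in particular its first stage, which lists the candidate parent sets of every variable. Even finding the best parent set of a single variable is LOGSNP-hard \citep{koivisto}. Exact methods thus depend on pruning rules, which discard all the supersets of a parent set without scoring them.

The earliest rules compare the growth of the penalty with the likelihood that is still to be gained \citep{tian,ji,karan}. They show that $O(\log N)$ parents suffice on $N$ instances. However, they do not ask how informative the added parent can be.

\citet[Theorem~1]{scanagatta} brought this information in, as a step towards learning treewidth-bounded networks on large domains. They bound the gain due to a parent $Y$ of $X$ by a weight computed from the table of $X$ and $Y$. The weight takes no account of the parents already chosen.

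\citet{entropy} replaced that weight by the smaller of two conditional entropies. To our knowledge theirs is the strongest published rule of this kind; it has since been adapted to the enumeration of near-optimal networks \citep{liao}. They conjectured that further bounds for BIC are unlikely to exist outside special situations. Stronger bounds were later found for the BDeu score \citep{correia}.

The first contribution of this paper is a stronger general rule for BIC (Theorem~\ref{thm:rule}). It replaces the entropies by the largest gain that a parent can produce under any further conditioning, and it accounts for the penalty of that conditioning. It can reduce the search from quasi-polynomial to quadratic size (Theorem~\ref{thm:gap}).

The second contribution is a converse (Theorem~\ref{thm:converse}). The rule computes an index $\rho$ from the contingency table of a parent set, and stops when $\rho\le1$. We prove that stopping on the basis of that table is never safe when $\rho\ge2$ and the variables are binary, nor when $\rho\ge2^{16}$ in general. So the entropy rule is far from the limit suggested by the above conjecture, while the new rule is within a constant factor of the best rule that uses the same table.

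\section{Structural learning}

We are given a complete data set of $N\ge2$ instances over a set $\mathcal X$ of $n$ categorical variables, each with at least two states. Following \citet{scanagatta}, $|\Pi|$ denotes the number of \emph{joint states} of a set $\Pi$ of variables, with $|\emptyset|=1$. Entropy $H$ and mutual information $I$ refer to the empirical distribution unless we say otherwise. Logarithms are natural; another base only rescales all scores.

The BIC score of a network is a sum over its nodes, so we fix a child $X$. The score of a parent set $\Pi\subseteq\mathcal X\setminus\{X\}$ is
\begin{gather*}
\BIC(X,\Pi)=\LL(X|\Pi)-p(\Pi),\\
\LL(X|\Pi)=-N\,H(X|\Pi),\qquad p(\Pi)=\frac{\log N}{2}\,(|X|-1)\,|\Pi| .
\end{gather*}

\subsection{Parent set identification}

A parent set is \emph{dominated} if one of its proper subsets scores at least as well. Dominated sets are never needed, since deleting arcs neither creates cycles nor increases the treewidth. The task is to list the undominated sets \citep[Definition~1]{correia}. A rule is \emph{safe} if it discards only dominated sets.

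Let $\Pi\subsetneq\Pi_0$ and $\Delta=p(\Pi_0)-p(\Pi)$. The published rules discard $\Pi_0$ and its supersets in the following cases.
\begin{itemize}
\item[(R1)] $N H(X|\Pi)\le\Delta$ \citep{ji}.
\item[(R2)] $\Pi_0=\Pi\cup\{Y\}$ and $N I(X;Y)+N\min\{H(X),H(Y)\}\le\Delta$, together with a condition on the remaining variables \citep[Theorem~1]{scanagatta}.
\item[(R3)] $\Pi_0=\Pi\cup\{Y\}$ and $N\min\{H(X|\Pi),H(Y|\Pi)\}\le\Delta$ \citep[Theorem~1]{entropy}.
\item[(R4)] $N H(X|\Pi)-N H(X|\mathcal X\setminus\{X\})\le\Delta$ \citep{tian,karan}.
\end{itemize}

We call a rule \emph{local} if its decision about $\Pi_0$ depends only on the columns of $X$ and $\Pi_0$, including their state spaces. Rules (R1) and (R3) are local, and (R3) applies whenever (R2) does.

We call $\Pi_0$ \emph{closed} if all its proper supersets are dominated in \emph{every} data set that has the given columns for $X$ and $\Pi_0$. A safe local rule can discard all proper supersets of $\Pi_0$ only if $\Pi_0$ is closed. Hence the best local rule, regardless of computational cost, stops exactly at the closed sets.

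\subsection{Tables and splits}

\paragraph{Vectors}
All vectors and tables have nonnegative real entries, and the \emph{mass} $\|v\|$ is the sum of the entries. Put
\[
\Phi(v)=\sum_i v_i\log\frac{\|v\|}{v_i},\qquad \mu(v)=\|v\|-\max_i v_i ,
\]
where zero entries contribute nothing. We write $\Phi(a,b)$ for a vector with two entries. The function $\Phi$ is homogeneous of degree one and concave, hence \emph{superadditive}: $\Phi(u+v)\ge\Phi(u)+\Phi(v)$. It is nondecreasing, since $\partial\Phi/\partial v_i=\log(\|v\|/v_i)$. If $u$ and $v$ have disjoint supports, then
\begin{equation}\label{eq:group}
\Phi(u+v)=\Phi(u)+\Phi(v)+\Phi(\|u\|,\|v\|).
\end{equation}
The function $\mu$ is also superadditive.

\paragraph{Tables}
Let $P$ be a table with entries $P_{xy}$ and columns $P_y$. Its mutual information, scaled by its mass, is
\begin{equation}\label{eq:mi}
\MI(P)=\Phi\Big(\sum_yP_y\Big)-\sum_y\Phi(P_y)=\min_q\sum_yD(P_y,q).
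\end{equation}
Here $q$ ranges over the distributions on the rows, and $D(u,q)=\sum_xu_x\log\frac{u_x}{\|u\|q_x}\ge0$. The minimum is attained at the normalized row sums. The value $\MI(P)$ is invariant under transposition, and it does not increase when rows or columns are merged.

If $P^\pi$ is the table of counts of $(X,Y)$ among the instances with $\Pi=\pi$, then
\begin{equation}\label{eq:gain}
\LL(X|\Pi\cup\{Y\})-\LL(X|\Pi)=\sum_\pi\MI(P^\pi).
\end{equation}

\paragraph{Splits}
A \emph{split} of $P$ into $r$ parts is a decomposition $P=Q^1+\dots+Q^r$, and its \emph{value} is $\sum_z\MI(Q^z)$. If $P$ is a distribution of $(X,Y)$, a split is the same as a joint distribution with a third variable $Z$, and its value is $I(X;Y|Z)$. Enlarging $\Pi$ by variables with $r$ joint states splits every table $P^\pi$ into $r$ parts.

\section{Pruning by bounding splits}

The plan is to bound the value of every split of each table in \eqref{eq:gain}. Treating the parent configurations one at a time is customary for BDeu \citep{correia}. Bounding a score by its best conceivable refinement is known in subgroup discovery as a tight optimistic estimate \citep{grosskreutz}.

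We begin with three lemmas. Define
\[
J(P)=\min_{a,b}F(P;a,b),\qquad F(P;a,b)=-\sum_{x,y}P_{xy}\log(a_x+b_y),
\]
where $a,b\ge0$ and $\|a\|+\|b\|=1$. The identity in the first lemma can be assembled from two known results: the maximum of $I(X;Y|Z)$ is attained when $X$ and $Y$ determine each other given $Z$ \citep{li}, and the graph entropies of a perfect graph and of its complement add up to the Shannon entropy \citep{csiszar}. We give a direct proof.

\begin{Lemma}\label{lem:J}
The largest value of a split of $P$ is $J(P)$. The function $J$ is superadditive, and $J(P)$ is at most $\Phi$ of the row sums and at most $\Phi$ of the column sums. For a $2\times2$ table,
\begin{equation}\label{eq:binary}
J(P)=\Phi(P_{00},P_{11})+\Phi(P_{01},P_{10}).
\end{equation}
\end{Lemma}

\begin{proof}
A minimum of linear functions is superadditive. The two upper bounds follow by restricting the minimum to $b=0$ or to $a=0$.

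Let $Q$ be a table of mass one, with row sums $Q_{x\cdot}$ and column sums $Q_{\cdot y}$, and let $F(Q;a,b)$ be finite. Summing over the positive entries, Jensen's inequality gives
\[
\MI(Q)-F(Q;a,b)=\sum_{x,y}Q_{xy}\log\frac{Q_{xy}(a_x+b_y)}{Q_{x\cdot}Q_{\cdot y}}
\le\log\sum_{x,y}\frac{Q_{xy}^2(a_x+b_y)}{Q_{x\cdot}Q_{\cdot y}} .
\]
In the last sum the coefficient of $a_x$ is at most $\sum_yQ_{xy}/Q_{x\cdot}\le1$, and likewise for $b_y$. So $\MI(Q)\le F(Q;a,b)$, and by homogeneity this holds for any mass. Since $F$ is linear in the table, every split of $P$ has value at most $J(P)$.

For the opposite direction, let $\|P\|=1$ and let $(a,b)$ be a minimizer. Put $M_{xy}=P_{xy}/(a_x+b_y)$ where $P_{xy}>0$, and $M_{xy}=0$ elsewhere. The row and column sums of $M$ are the partial derivatives of $-F$. By optimality they are all at most some $\theta$, with equality for the rows with $a_x>0$ and the columns with $b_y>0$. Thus $\theta=\sum_{x,y} M_{xy}(a_x+b_y)=1$.

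A nonnegative matrix whose row and column sums are at most one is a convex combination of matchings, that is, of $0/1$ matrices with at most one $1$ in each row and column (Birkhoff--von Neumann). Write $M=\sum_z\lambda_zM^z$ accordingly, with all $\lambda_z>0$. Every $M^z$ meets every row with $a_x>0$ and every column with $b_y>0$, because these sum to one in $M$. Hence the tables $Q^z_{xy}=\lambda_zM^z_{xy}(a_x+b_y)$ have masses $\lambda_z$, and they add up to $P$. Each is supported on a matching, so $\MI(Q^z)$ equals $\Phi$ of its entries, which is $F(Q^z;a,b)$. The value of this split is $J(P)$.

In a $2\times2$ table, a matching lies in the diagonal or in the antidiagonal. By superadditivity of $\Phi$, the split just built has value at most the right side of \eqref{eq:binary}. The split into diagonal and antidiagonal attains that value.
\end{proof}

Attaining $J(P)$ may take many parts, and many parts carry a large penalty. The next lemma controls splits with few parts. Let $K(P)=\Phi(\mu,\nu)$, where $\mu$ is the mass of $P$ outside a heaviest row and $\nu$ is the mass outside a heaviest column. Since $\mu$ and $\nu$ are superadditive, and $\Phi$ is nondecreasing and superadditive, $K$ is superadditive.

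\begin{Lemma}\label{lem:K}
A split of $P$ into $r$ parts has value at most
\[
\MI(P)+\big(3+\tfrac12\log_2r\big)K(P).
\]
If $P$ has two rows, the term $\frac12\log_2r$ can be omitted.
\end{Lemma}

\begin{proof}
Let $\|P\|=1$ and $K=K(P)$, and view the split as a distribution of $(X,Y,Z)$. Let $X'$ indicate that $X$ is not the heaviest row, and let $Y'$ indicate that $Y$ is not the heaviest column. Denote the distribution of $(X',Y')$ by $(t_{ij})$, so that $\mu=t_{10}+t_{11}$ and $\nu=t_{01}+t_{11}$. By the chain rule,
\begin{equation}\label{eq:chain}
I(X;Y|Z)=I(X';Y'|Z)+I(X';Y|Y',Z)+I(X;Y|X',Z).
\end{equation}

By \eqref{eq:binary}, the first term is at most $\Phi(t_{00},t_{11})+K$. Monotonicity and \eqref{eq:group} give
\[
H(X')\ge\Phi(t_{00},t_{10}+t_{11})=\Phi(t_{00},t_{10})+\Phi(t_{00}+t_{10},t_{11})-\Phi(t_{10},t_{11}).
\]
Subtracting $H(X'|Y')=\Phi(t_{00},t_{10})+\Phi(t_{11},t_{01})$, we obtain
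\[
\Phi(t_{00},t_{11})\le I(X';Y')+\Phi(t_{10},t_{11})+\Phi(t_{11},t_{01})\le I(X';Y)+K,
\]
where the last step uses superadditivity. So the first term is at most $I(X';Y)+2K$.

Since $Y$ is constant when $Y'=0$, the second term is at most $\nu H(X'|Y'=1)=\Phi(t_{11},t_{01})\le K$.

Since $X$ is constant when $X'=0$, the third term is at most
\[
\mu\,I(X,Z;Y|X'=1)\le I(X;Y|X')+\mu\log r .
\]
It is zero if $P$ has two rows.

As $I(X';Y)+I(X;Y|X')=\MI(P)$, the sum \eqref{eq:chain} is at most $\MI(P)+3K+\mu\log r$. By transposition, $\mu$ can be replaced by $\nu$. Finally $K\ge 2\log2\cdot\min\{\mu,\nu\}$ by monotonicity.
\end{proof}

The third lemma bounds the gain of parents that have not been chosen yet. Put
\[
\psi(v)=\Phi(m,\|v\|-m),\qquad m=\min\{\mu(v),\|v\|/2\}.
\]

\begin{Lemma}\label{lem:psi}
The function $\psi$ is superadditive. If $Q$ has $r$ columns and $v$ is its vector of row sums, then $\MI(Q)\le(r-1)\psi(v)$.
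\end{Lemma}

\begin{proof}
Let $h$ be the binary entropy. The map $(\alpha,\beta)\mapsto\beta\,h(\min\{\alpha/\beta,1/2\})$ is concave, homogeneous and nondecreasing in $\alpha$. Its value at $(\mu(v),\|v\|)$ is $\psi(v)$, which proves the first claim.

Let $u_j=Q_j+\dots+Q_r$. Then
\[
\MI(Q)=\sum_{j<r}\big[\Phi(u_j)-\Phi(Q_j)-\Phi(u_j-Q_j)\big].
\]
For fixed $u_j$, the $j$-th term is convex in $Q_j$ on the box $0\le Q_j\le u_j$, so it is largest at a vertex. By \eqref{eq:group} it equals there $\Phi(u_j(A),u_j(A^c))$, where $A$ is a set of rows and $u_j(A)$ is its mass. This is at most $\Phi(v(A),v(A^c))$. The smaller of $v(A)$ and $v(A^c)$ is at most $m$, so the term is at most $\psi(v)$.
\end{proof}

We can now state the rule. Let
\[
W(P)=\min\{J(P),\ \MI(P)+4K(P)\}.
\]
By Lemmas~\ref{lem:J} and~\ref{lem:K}, $W=J$ on tables with two rows. With $v^\pi$ the vector of counts of $X$ when $\Pi=\pi$, define
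\begin{gather*}
J(X,Y|\Pi)=\sum_\pi J(P^\pi),\qquad W(X,Y|\Pi)=\sum_\pi W(P^\pi),\\
\Psi(X|\Pi)=\sum_\pi\psi(v^\pi).
\end{gather*}
A set $\mathcal Y$ of variables may stand in place of $Y$; it is then treated as a single variable. The \emph{index} of a parent set $\Pi_0$ is
\[
\rho(\Pi_0)=\min\left\{\frac{\Psi(X|\Pi_0)}{p(\Pi_0)},\ \min_{Y\in\Pi_0}\frac{W(X,Y|\Pi_0\setminus\{Y\})}{2\Delta_Y}\right\},
\]
where $\Delta_Y=p(\Pi_0)-p(\Pi_0\setminus\{Y\})$.

\begin{Theorem}\label{thm:rule}
Let $\Pi_0$ be a parent set for $X$.
\begin{itemize}
\item[(a)] Let $\Pi'\subseteq\Pi\subsetneq\Pi_0$ and $\mathcal Y=\Pi_0\setminus\Pi$. If $J(X,\mathcal Y|\Pi')\le p(\Pi_0)-p(\Pi)$, then $\Pi_0$ and all its supersets are dominated.
\item[(b)] If $\rho(\Pi_0)\le1$, then $\Pi_0$ is closed.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $T\supseteq\Pi_0$ be a parent set in any data set with the given columns, and let $r=|T\setminus\Pi_0|$ be the number of joint states of the added variables.

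(a) The tables of $(X,\mathcal Y)$ given $T\setminus\mathcal Y$ split those given $\Pi'$. By \eqref{eq:gain} and Lemma~\ref{lem:J},
\[
\LL(X|T)-\LL(X|T\setminus\mathcal Y)\le J(X,\mathcal Y|\Pi')\le r\,\big(p(\Pi_0)-p(\Pi)\big).
\]
The right side is $p(T)-p(T\setminus\mathcal Y)$, so $T\setminus\mathcal Y$ scores at least as well as $T$.

(b) Let $T\ne\Pi_0$, so that $r\ge2$. If $\Psi(X|\Pi_0)\le p(\Pi_0)$, Lemma~\ref{lem:psi} gives
\[
\LL(X|T)-\LL(X|\Pi_0)\le(r-1)\Psi(X|\Pi_0)\le p(T)-p(\Pi_0).
\]
Otherwise $W(X,Y|\Pi_0\setminus\{Y\})\le2\Delta_Y$ for some $Y\in\Pi_0$. Since $r\ge2$ and $3+\frac12\log_2r\le2r$, Lemmas~\ref{lem:J} and~\ref{lem:K} show that a split of a table $P$ into $r$ parts has value at most $\frac r2W(P)$. Therefore
\[
\LL(X|T)-\LL(X|T\setminus\{Y\})\le r\Delta_Y=p(T)-p(T\setminus\{Y\}).
\]
In both cases $T$ is dominated.
\end{proof}

Part (a) contains (R1), (R2) and (R3) as special cases. Indeed, with $N_\pi=\|P^\pi\|$, Lemma~\ref{lem:J} gives
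\begin{equation}\label{eq:compare}
\begin{aligned}
J(X,\mathcal Y|\Pi)&\le\sum_\pi N_\pi\min\{H(X|\pi),H(\mathcal Y|\pi)\}\\
&\le N\min\{H(X|\Pi),H(\mathcal Y|\Pi)\}.
\end{aligned}
\end{equation}
Section~\ref{sec:compare} shows that each of these two inequalities can lose an unbounded factor.

For binary $X$ and $Y$, equation \eqref{eq:binary} reads
\begin{equation}\label{eq:xor}
J(X,Y|\Pi)=N\,H(X|\Pi,\,X\oplus Y),
\end{equation}
where $\oplus$ is addition modulo two. In general $J(P)$ is a convex program in $|X|+|Y|$ unknowns, and any feasible $(a,b)$ gives a safe bound. With $\Pi'=\emptyset$ and a single variable $Y$, part (a) needs only the pairwise tables used by (R2). That case also limits the number of parents.

\begin{Corollary}\label{cor:parents}
If an undominated parent set of $X$ has $k$ members, then each member $Y$ satisfies
\[
k<2+\log_2\frac{J(X,Y|\emptyset)}{(|X|-1)(|Y|-1)\log N}.
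\]
\end{Corollary}

\begin{proof}
By Theorem~\ref{thm:rule}(a), $J(X,Y|\emptyset)>\Delta_Y\ge2^{k-2}(|X|-1)(|Y|-1)\log N$.
\end{proof}

Theorem~3 of \citet{entropy} is the corresponding bound with $N\min\{H(X),H(Y)\}$ in place of $J$.

\section{Space of prunable parent sets}

We now ask how much pruning Theorem~\ref{thm:rule} misses. Given a set with a large index, we shall append one column $Z$ to the data and obtain an undominated superset. The difficulty is that a single $Z$, with few states, has to make all the parents useful at once. For a binary child a parity does this. The general case needs two more lemmas.

\paragraph{Halves}
Given a vector $v$, partition its coordinates into two sets so that the lighter set is as heavy as possible. This writes $v=v^++v^-$, where the \emph{halves} $v^+$ and $v^-$ have disjoint supports and $\|v^-\|\le\|v^+\|$. Ties are broken arbitrarily.

\begin{Lemma}\label{lem:halves}
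For every coordinate $x$, some half of $v$ vanishes at $x$ and has mass at least $(\|v\|-v_x)/2$. Moreover, $\|v^-\|\ge\mu(v)/2$ and $\Phi(\|v^+\|,\|v^-\|)\ge\psi(v)/2$.
\end{Lemma}

\begin{proof}
Assume $v\ne0$. If $v^+_x=0$, take $v^+$. If $v^+_x>0$, then $\|v^+\|-v_x\le\|v^-\|$, since otherwise moving $x$ would improve the partition. Hence $\|v^-\|\ge(\|v\|-v_x)/2$, and we take $v^-$. The latter case occurs for some $x$, so $\|v^-\|\ge\mu(v)/2$. The last claim follows because $s\mapsto\Phi(s,\|v\|-s)$ is concave, vanishes at $0$ and increases on $[0,\|v\|/2]$.
\end{proof}

\paragraph{Colorings}
Let $f$ color the columns of a table $P$ with $0$ and $1$. For $c\in\{0,1\}$ and $\sigma\in\{+,-\}$, let $Q^{c,\sigma}$ be obtained from $P$ by replacing each column $P_y$ of color $c$ with its half $P_y^\sigma$. Put
\[
G=\sum_{c,\sigma}\MI(Q^{c,\sigma}),\qquad\Gamma(P,f)=\MI(P)+G .
\]
Exchanging the two colors does not change $\Gamma(P,f)$.

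\begin{Lemma}\label{lem:color}
If the colors are independent and uniform, then
\[
\MI(P)+4K(P)\le321\,\mathbb E_f\,\Gamma(P,f).
\]
\end{Lemma}

\begin{proof}
Let $\|P\|=1$, and let $\mu,\nu$ be as in the definition of $K$. We may assume $\mu,\nu>0$. Fix $f$, write $\Gamma=\Gamma(P,f)$, and let $t$ be the mass of the lighter color. We first show that
\begin{equation}\label{eq:twenty}
\Phi(\mu,t)\le20\,\Gamma .
\end{equation}
This is trivial for $t=0$, so let $t>0$. Put $\varepsilon=\sum_y\mu(P_y)$.

\emph{Step 1: if $t\ge\mu$, then $G\ge\frac\mu2\log\frac t\mu$.}
Let $x_0$ be the heaviest row of $P$. Each $Q^{c,\sigma}$ has mass at least $t$, of which at most $\mu$ lies outside row $x_0$. Let $q$ be its normalized row sums. By the log-sum inequality, a column $u$ of $Q^{c,\sigma}$ that vanishes at $x_0$ has $D(u,q)\ge\|u\|\log(t/\mu)$. By Lemma~\ref{lem:halves}, each $y$ provides such a column in one of the four tables, with mass at least $(\|P_y\|-P_{x_0y})/2$. These masses add up to at least $\mu/2$, and all other terms in \eqref{eq:mi} are nonnegative.

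\emph{Step 2: $G\ge\frac t2\log(1+\frac{\varepsilon}{2t})$.}
Consider first a table $[g,u]$ with two columns, where $u\neq0$ has at least half of its mass outside the support of $g$. Merge the rows inside that support, and merge those outside. Monotonicity and concavity of $\Phi$ then give
\begin{equation}\label{eq:two}
\MI([g,u])\ge\Phi(\|g\|,\|u\|)-\Phi\Big(\|g\|,\frac{\|u\|}2\Big)\ge\frac{\|u\|}2\log\Big(1+\frac{\|g\|}{\|u\|}\Big).
\end{equation}
Now fix $c$. Let $u$ be the sum of the columns of the other color, so that $\|u\|\ge t$, and let $\varepsilon_c=\sum_{f(y)=c}\|P_y^-\|$. Suppose $\varepsilon_c>0$, and put $\lambda_y=\|P_y^-\|/\varepsilon_c$ for the columns of color $c$. In $Q^{c,\sigma}$, merge the columns of the other color into $u$. Then write $D(u,q)=\sum_yD(\lambda_yu,q)$ in \eqref{eq:mi}, and minimize over $q$ separately for each $y$. This yields
\[
\MI(Q^{c,\sigma})\ge\sum_{f(y)=c}\MI([P_y^\sigma,\lambda_yu]).
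\]
The two halves of $P_y$ have disjoint supports. So for each $y$ with $\lambda_y>0$, inequality \eqref{eq:two} applies for at least one sign $\sigma$, and $\|P^\sigma_y\|\ge\lambda_y\varepsilon_c$. Therefore
\[
\sum_\sigma\MI(Q^{c,\sigma})\ge\frac{\|u\|}2\log\Big(1+\frac{\varepsilon_c}{\|u\|}\Big)\ge\frac t2\log\Big(1+\frac{\varepsilon_c}t\Big),
\]
because $s\log(1+\varepsilon_c/s)$ increases with $s$. The same bound is trivial when $\varepsilon_c=0$. Add over $c$, using $\log(1+\alpha)+\log(1+\beta)\ge\log(1+\alpha+\beta)$ and $\varepsilon_0+\varepsilon_1\ge\varepsilon/2$ (Lemma~\ref{lem:halves}).

\emph{Step 3: if $\varepsilon\le\mu/2$, then $\MI(P)\ge\mu/7$.}
Mark one largest entry in every column. The unmarked cells have probability $\varepsilon$ under $P$, and some probability $\beta\ge\mu$ under the product of its marginals. By data processing,
\[
\MI(P)\ge\varepsilon\log\frac\varepsilon\beta+(1-\varepsilon)\log\frac{1-\varepsilon}{1-\beta}\ge\varepsilon\log\frac\varepsilon\beta+\beta-\varepsilon .
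\]
The right side decreases in $\varepsilon$ on $[0,\beta]$, so it is at least $\beta(1-\log2)/2\ge\mu/7$.

\emph{Step 4: proof of \eqref{eq:twenty}.}
We have $\Phi(\mu,t)=A+B$, with $A=t\log(1+\mu/t)$ and $B=\mu\log(1+t/\mu)$. If $\varepsilon\le\mu/2$, then $A\le\mu\le7\Gamma$ by Step~3. Otherwise $A\le4t\log(1+\frac{\mu}{4t})\le8\Gamma$ by Step~2. If $t\le\mu$, then $B\le t\le A/\log2\le12\Gamma$. If $t>\mu$, then
\[
B=\mu\log(t/\mu)+\mu\log(1+\mu/t)\le2G+A\le10\Gamma
\]
by Step~1. In all cases $A+B\le20\Gamma$.

\emph{Step 5: averaging.}
One color avoids the heaviest column, so $t\le\nu$. On the other hand, $t$ is at least the product of the masses of the two colors, whence
\[
\mathbb E\,t\ge\frac14\sum_y\|P_y\|\,(1-\|P_y\|)\ge\frac\nu4 .
\]
Concavity gives $\Phi(\mu,t)\ge(t/\nu)\Phi(\mu,\nu)$. Together with \eqref{eq:twenty}, this yields $K(P)\le80\,\mathbb E\,\Gamma$. Since $\MI(P)\le\Gamma$, the lemma follows.
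\end{proof}

\begin{Theorem}\label{thm:converse}
Let $\Pi_0$ be a closed parent set for $X$.
\begin{itemize}
\item[(a)] If $X$ is binary and every member of $\Pi_0$ has at most $2^L$ states, where $L$ is a positive integer, then $\rho(\Pi_0)<2L$. In particular, $\rho(\Pi_0)<2$ for binary variables.
\item[(b)] Whatever the numbers of states, $\rho(\Pi_0)<2^{16}$.
\end{itemize}
\end{Theorem}

\begin{proof}
We argue by contraposition. Let $p=p(\Pi_0)$, and note that $2\Delta_Y\ge p$ for every $Y\in\Pi_0$. We shall append a column $Z$ and take $T=\Pi_0\cup\{Z\}$. The \emph{loss} of a member $V$ of $T$ is $\LL(X|T)-\LL(X|T\setminus\{V\})$. It suffices to make every loss at least $p(T)$, because then every $R\subsetneq T$ satisfies
\[
\BIC(X,R)<\LL(X|R)\le\LL(X|T)-p(T)=\BIC(X,T).
\]

(a) Suppose $\rho(\Pi_0)\ge2L$. Let $Y\in\Pi_0$ and $\Pi=\Pi_0\setminus\{Y\}$, so that $J(X,Y|\Pi)\ge2Lp$. Encode $Y$ by binary digits $Y_1,\dots,Y_L$. For any auxiliary variable $U$,
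\[
I(X;Y|U)=\sum_lI(X;Y_l|U,Y_1,\dots,Y_{l-1}),
\]
and the $l$-th term is the value of a split of the table of $(X,Y_l)$. Applying Lemma~\ref{lem:J} in each configuration of $\Pi$ gives $J(X,Y|\Pi)\le\sum_lJ(X,Y_l|\Pi)$. Hence some digit, which we call $f_Y(Y)$, has $J(X,f_Y(Y)|\Pi)\ge2p$. Define the binary column
\[
Z=X\oplus\bigoplus_{Y\in\Pi_0}f_Y(Y).
\]
Then $\LL(X|T)=0$ and $p(T)=2p$. Given $\Pi_0\setminus\{Y\}$, knowing $Z$ is the same as knowing $X\oplus f_Y(Y)$. By \eqref{eq:xor}, the loss of $Y$ is thus at least $2p$. Since $X$ is binary, the loss of $Z$ is $NH(X|\Pi_0)=\Psi(X|\Pi_0)\ge2p$.

(b) Suppose $\rho(\Pi_0)\ge2^{16}$. For each configuration $s$ of $\Pi_0$, fix halves of the count vector $v^s$. Let $Y\in\Pi_0$, and let $P^\pi$ be the tables of $(X,Y)$ given $\Pi_0\setminus\{Y\}$. Their columns are the vectors $v^s$. By Lemma~\ref{lem:color} and linearity of expectation, some coloring $f_Y$ of the states of $Y$ satisfies
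\[
\sum_\pi\Gamma(P^\pi,f_Y)\ge\frac{W(X,Y|\Pi_0\setminus\{Y\})}{321}\ge\frac{2^{16}p}{321}.
\]
Give the configuration $s$ the color $f(s)=\bigoplus_{Y\in\Pi_0}f_Y(s_Y)$.

The variable $Z$ has five states, namely $*$ and the four pairs $(c,\sigma)$. We first allow fractional counts, with $\LL$ defined by the same formula. In configuration $s$, the counts of $X$ are
\[
\begin{cases}
(v^s)^\sigma/4&\text{for }Z=(f(s),\sigma),\\
v^s/4&\text{for each of the other three states of }Z.
\end{cases}
\]
They add up to $v^s$.

Fix $Y$ and a configuration $\pi$ of $\Pi_0\setminus\{Y\}$. On the columns of $P^\pi$, the coloring $f$ is $f_Y$ or its complement. So $Z$ splits $P^\pi$ into $P^\pi/4$ and the four tables $Q^{c,\sigma}/4$. By \eqref{eq:gain}, the loss of $Y$ is
\[
\frac14\sum_\pi\Gamma(P^\pi,f_Y)\ge\frac{2^{16}p}{1284}>51p .
\]
By \eqref{eq:group}, \eqref{eq:mi} and Lemma~\ref{lem:halves}, the loss of $Z$ is
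\[
\frac14\sum_s\Phi\big(\|(v^s)^+\|,\|(v^s)^-\|\big)\ge\frac{\Psi(X|\Pi_0)}8>51p .
\]

It remains to make the counts integral. Each integer $v^s_x$ has been divided into four equal parts. Round them up or down so that their sum is kept; this defines an actual column $Z$. Both the fractional and the rounded counts arise from the rounded-down counts by raising at most $4|X||\Pi_0|$ entries, each by at most one, with total mass never above $N$. For any $R\subseteq T$, the quantity $-\LL(X|R)$ is a sum of values of $\Phi$. By the formula for $\partial\Phi/\partial v_i$, one such raise increases it by an amount between $0$ and $\int_0^1\log(N/\tau)\,d\tau=1+\log N$.

From $N\log2\ge\Psi(X|\Pi_0)\ge2^{16}p\ge2^{15}\log2$ we get $\log N\ge4$. Thus rounding changes each $\LL(X|R)$ by at most
\[
4|X||\Pi_0|(1+\log N)\le10(|X|-1)|\Pi_0|\log N=20p .
\]
Every loss therefore stays above $11p$, while $p(T)=5p$.
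\end{proof}

Each further parent at least doubles the penalty. A constant factor in the index thus amounts to a constant number of levels of the search.

\begin{Corollary}\label{cor:levels}
Suppose a safe local rule discards all proper supersets of $\Pi_0$. Then $\rho(\Pi_1)\le1$ for every $\Pi_1\supseteq\Pi_0$ with at least $\kappa$ more members, where $\kappa=1$ if $X$ and the members of $\Pi_0$ are binary, $\kappa=1+\lceil\log_2L\rceil$ in the setting of Theorem~\ref{thm:converse}(a), and $\kappa=18$ in general.
\end{Corollary}

\begin{proof}
The set $\Pi_0$ is closed. Let $r=|\Pi_1\setminus\Pi_0|\ge2^\kappa$. Passing from $\Pi_0$ to $\Pi_1$ multiplies the denominators in the index by $r$, and it does not increase $\Psi$. If $X$ is binary, then $W=J$ does not increase either, so $\rho(\Pi_1)\le\rho(\Pi_0)/r<2L/r\le1$.

In general, Lemma~\ref{lem:K} and the superadditivity of $J$ and $K$ show that a split of $P$ into $r$ parts satisfies
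\[
\sum_zW(Q^z)\le\min\Big\{J(P),\ \MI(P)+\big(7+\tfrac12\log_2r\big)K(P)\Big\}\le\frac{14+\log_2r}8\,W(P).
\]
Hence $\rho(\Pi_1)\le2^{16}(14+\log_2r)/(8r)$, which is at most one for $r\ge2^{18}$.
\end{proof}

\subsection{Discussion}

For binary variables the threshold $\rho=1$ is exact for the deletion of a single parent. Suppose $\rho(\Pi_0)\le1$. Then some parent can be deleted from any proper superset without lowering the score: either the variable $Y$ in the proof of Theorem~\ref{thm:rule}(b), or any added variable if $NH(X|\Pi_0)\le p(\Pi_0)$. Suppose instead $\rho(\Pi_0)>1$. Then the parity column makes every loss exceed $p(\Pi_0)$, which is the penalty saved by a deletion.

The constant $2$ for binary variables in Theorem~\ref{thm:converse} cannot be lowered. Take $k\ge2$ binary parents, and let every joint state of $X$ and $\Pi_0$ occur $M=\lfloor k/2\rfloor$ times. Then
\[
\rho(\Pi_0)=\frac{N\log2}{p(\Pi_0)}=\frac{4M}{k+1+\log_2M}.
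\]
This tends to $2$, and it is at most $2-2^{-k}$. The latter bound says that $NH(X)\le2p(\Pi_0)-p(\emptyset)$, so $\Pi_0$ is closed by (R1).

The convex program is not needed for the general guarantee. The proofs of Theorem~\ref{thm:rule}(b), of Theorem~\ref{thm:converse}(b) and of the case $\kappa=18$ remain valid with $\MI+4K$ in place of $W$. For $k\ge1$ parents, that version of the index takes $O(k\,|X||\Pi_0|)$ operations on the table already built for scoring $\Pi_0$.

\section{Comparison with the earlier rules}\label{sec:compare}

We compare the rules analytically on two families of binary data sets, one for each inequality in \eqref{eq:compare}.

\subsection{Sparse data sets}

Suppose that every column has $m\le\sqrt N$ ones, and that two columns share at most $s$ ones. By \eqref{eq:binary},
\[
J(X,Y|\emptyset)\le s(1+\log N)+2m\log2,
\qquad\text{whereas}\qquad NH(X)=NH(Y)\ge\frac m2\log N .
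\]
For bounded $s$ and $m=\Theta(\log N)$, Corollary~\ref{cor:parents} bounds the number of parents by a constant. The bound of \citet[Theorem~3]{entropy} grows as $\log_2\log N$. As a numerical example, take $N=10^6$, $m=100$ and $s=0$. The weight drops from about $1021$ to about $139$, and the bound on the number of parents from $8$ to $5$.

\subsection{Ordinal data sets}

Let an ordinal attribute $U$ take each of the levels $0,\dots,n$ in exactly $m$ instances, so that $N=(n+1)m$. The data set consists of the indicators $X_i=\mathbf 1[U\ge i]$ for $i=1,\dots,n$, where $n\ge4$.

\begin{Theorem}\label{thm:gap}
For every child $X_i$ of this data set the following hold.
\begin{itemize}
\item[(a)] Theorem~\ref{thm:rule}(a), applied to sets $\Pi_0$ with two members, discards all parent sets with three or more members.
\item[(b)] None of (R1)--(R4) discards a parent set that avoids $X_{i-1}$ and $X_{i+1}$ and has at most $\log_2(m/\log N)$ members.
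\end{itemize}
For $n=2^d-1$, $m=2^{d^2}$ and $d\to\infty$, the new rule therefore examines $O(n^2)$ sets per variable, while (R1)--(R4) together leave $n^{(1-o(1))\log_2N}$.
\end{Theorem}

\begin{proof}
(a) Among three parents there are two, $X_j$ and $X_l$, with $i<j<l$ or $l<j<i$. For one value of $X_j$ the variable $X_i$ is constant, and for the other value $X_l$ is constant. By \eqref{eq:compare}, $J(X_i,X_l|\{X_j\})=0$. So $\{X_j,X_l\}$ is discarded with all its supersets.

(b) The family of sets in question contains all subsets of its members. It thus suffices to show that no rule applies with such a set as $\Pi_0$. For these sets $\Delta<p(\Pi_0)\le m/2$.

The levels $l-1$ and $l$ differ only in $X_l$. Hence $NH(X_l|\Pi)\ge\Phi(m,m)=m\log4$ whenever $X_l\notin\Pi$, with equality if $\Pi$ consists of all the other variables. This excludes (R1), (R2) and (R3).

If $\Pi$ avoids $X_{i-1}$ and $X_{i+1}$, then the levels $i-1$ and $i$ share a configuration of $\Pi$ with at least one adjacent level. The left side of (R4) is then at least
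\[
\Phi(m,2m)-\Phi(m,m)=m\log(27/16)>m/2 .
\]

For the stated parameters, $k=\lfloor\log_2(m/\log N)\rfloor=(1-o(1))\log_2N$ and $\log k=o(\log n)$. At least $\binom{n-3}k\ge((n-3)/k)^k=n^{(1-o(1))\log_2N}$ sets remain.
\end{proof}

This exponent is asymptotically the largest possible, since (R1) alone discards every set with more than $\log_2N+O(1)$ members.

\section{Conclusion}

The rule of Theorem~\ref{thm:rule} subsumes the pairwise and entropy-based bounds for BIC, and it can shorten the search by almost $\log_2N$ levels. No safe local rule can shorten it by more than one further level on binary data, or by more than a constant number of levels on any data. The general constant has not been optimized and is too large to matter in practice; the safety of the rule does not depend on it. The converse does not cover rules that read other columns, such as (R4), or that exploit acyclicity. We have not run experiments, so the savings on benchmark data remain to be measured.

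\end{document}
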